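# A weakly convex body in $L_1$ with no norm-attaining normal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the error terms in the approximate projection and nonconvex separation theorems cannot be removed, even for very regular bounded sets and even if the points involved are chosen freely. Let $X=L_1(\nu,Y)\ne\{0\}$, where $\nu$ has no atom of finite measure and $Y$ is any Banach space. We construct a symmetric starlike body in $X$ none of whose nonzero Clarke normals attains its norm. The body is arbitrarily close to the unit ball and weakly convex with an arbitrarily small constant. In $L_1[0,1]$ it is defined by a strictly Hadamard differentiable function. No point outside the body has a nearest point in it, even locally. Consequently, a nonzero space $L_1(\nu)$ contains a bounded closed antiproximinal set, not necessarily convex, if and only if $\nu$ has no atom of finite measure.

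*Keywords:* Approximate projection; Clarke normal cone; Antiproximinal set; Weak convexity; Nonconvex separation

## 1. Introduction

Closed sets in a Banach space may lack nearest points, and variational analysis works instead with approximate substitutes (cf. [16]). Li, Ng and Zheng [15] derived several such substitutes from a single minimization problem. A typical one is [15, Theorem 3.4(ii)]: if $A$ is nonempty and closed, $z\notin A$ and $\eta>0$, then some $a\in A$ and some unit functional $x^*$ satisfy

$$\langle x^*,z-a\rangle=\|z-a\|,\qquad x^*\in N_c(a,A)+\eta\overline B_{X^*},\tag{AP}$$

where $N_c$ is the Clarke normal cone. An error of the same kind appears in their separation theorem and in its later refinements [9,20]. For a prescribed point $z$ the error is easily seen to be necessary. We ask whether, for a bounded set $A$, the exact system

$$z\notin A,\quad a\in A,\quad \|x^*\|=1,\quad \langle x^*,z-a\rangle=\|z-a\|,\quad x^*\in N_c(a,A)\tag{EP}$$

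must have at least one solution $(z,a,x^*)$. The question is suggested by [15, Theorem 3.10(ii)], according to which the normals of a bounded closed set are dense in $X^*$. The norm-attaining functionals are dense too, and (EP) requires these two cones to share a nonzero element.

A set for which (EP) has no solution is *antiproximinal*: no outside point has a nearest point in it. Edelstein and Thompson [10] found a bounded convex antiproximinal body in $c_0$. Balaganskii [2] found such bodies in the infinite-dimensional spaces $C(Q)$ and $L_\infty$, and showed that a space with the Radon–Nikodým property has no bounded closed antiproximinal set; see [8] for a survey. In $L_1(\nu)$, Cobzaş proved that an atom rules out bounded closed convex antiproximinal sets (see the account in [3]). In $L_1[0,1]$, Balaganskii [4] constructed a bounded convex body whose complement has antiproximinal closure, so his antiproximinal set is unbounded. We know of no earlier bounded antiproximinal set in $L_1[0,1]$.

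We construct one in every nonzero space $X=L_1(\nu,Y)$ for which $\nu$ has no atom of finite measure. Given $\epsilon>0$, it is a symmetric starlike body with $\overline B_X\subseteq A\subseteq(1+\epsilon)\overline B_X$. None of its nonzero Clarke normals attains its norm, and

$$\langle x^*,b-a\rangle\leqslant\epsilon\|x^*\|\,\|b-a\|^2\quad\text{for all }a,b\in A,\ x^*\in N_c(a,A).\tag{1}$$

In a Hilbert space, (1) is uniform prox-regularity, and it gives a unique nearest point for every $z$ with $d(z,A)<1/(2\epsilon)$ (see [7,18], and [14] for Banach space versions). In $L_1[0,1]$, therefore, this condition does not produce a single solution of (EP), even when combined with boundedness, Hadamard smoothness and normal compactness. We make no claim about convex antiproximinal sets.

Section 2 fixes the setting and Section 3 contains the construction. In Section 4 we characterize the spaces $L_1(\nu)$ that contain bounded antiproximinal sets, and we apply the example to the projection, separation and Dieudonné type theorems of [15].

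## 2. Preliminaries

All spaces are real, and $\overline B_X$ is the closed unit ball of $X$. A functional $x^*$ *attains its norm* if $\langle x^*,u\rangle=\|x^*\|\|u\|$ for some $u\neq0$. Antiproximinal sets are understood to be nonempty.

For a Lipschitz function $f$, we write $f^\circ(x;u)$ and $\partial_cf(x)$ for the Clarke directional derivative and subdifferential. The function is *regular* if $f^\circ$ equals the one-sided directional derivative. Strict differentiability is meant in the Hadamard sense, as in [6,15]. Following [15], a closed set $A$ is *normally compact* at $a$ if, for all nets $a_\alpha\to a$ in $A$ and $x_\alpha^*\in N_c(a_\alpha,A)$, weak\* convergence of $x_\alpha^*$ to $0$ implies norm convergence.

We use the following facts from [6], in which $f$ and $p$ are Lipschitz.

- (F1) If $\partial_cf(x)$ is a singleton, then $f$ is strictly differentiable at $x$ (Proposition 2.2.4).
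- (F2) If $p$ is regular and $0\notin\partial_cp(a)$, then the Clarke normal cone to $\{p\leqslant p(a)\}$ at $a$ is $\mathbb R_+\partial_cp(a)$ (Theorem 2.4.7 and its Corollary 1).
- (F3) If $a$ minimizes $f$ on $A$, then $0\in\partial_cf(a)+N_c(a,A)$ (Corollary to Proposition 2.4.3).
- (F4) If $a$ locally minimizes $f$ on $\{p=p(a)\}$, then $0\in\lambda\partial_cf(a)+r\partial_cp(a)$ for some $(\lambda,r)\neq(0,0)$ (Theorem 6.1.1).

A function $f$ on a convex set is *$\kappa$-weakly convex* if

$$f\big((1-t)x+ty\big)\leqslant(1-t)f(x)+tf(y)+\kappa t(1-t)\|x-y\|^2\tag{2}$$

for all $x,y$ in that set and all $t\in[0,1]$.

**Lemma 2.1.** *A Lipschitz $\kappa$-weakly convex function $f:X\to\mathbb R$ is regular, and*

$$\langle x^*,u\rangle\leqslant f(x+u)-f(x)+\kappa\|u\|^2\quad\text{for all }x,u\in X,\ x^*\in\partial_cf(x).\tag{3}$$

**Proof.** By (2), $t^{-1}(f(y+tu)-f(y))\leqslant f(y+u)-f(y)+\kappa\|u\|^2$ for $0<t\leqslant1$. Letting $y\to x$ and $t\downarrow0$ bounds $f^\circ(x;u)$ by the right side of (3). Applying this bound to $tu$, dividing by $t$ and letting $t\downarrow0$ gives regularity. □

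Throughout, $(\Omega,\mu)$ is an atomless probability space and $L_r=L_r(\mu)$. A measurable function $F$ is *diffuse* if $\mu\{F=c\}=0$ for every $c\in\mathbb R$. The next definition retains what we need from the notion of a normed module (cf. [13]).

**Definition 2.2.** A Banach space $X$ is an *$L_1$-normed module* over $(\Omega,\mu)$ if there are a bilinear map $(\theta,x)\mapsto\theta x$ from $L_\infty\times X$ to $X$ and a map $x\mapsto|x|$ from $X$ to the nonnegative cone of $L_1$ such that

$$1x=x,\qquad|x+y|\leqslant|x|+|y|,\qquad|\theta x|=|\theta|\,|x|,\qquad\|x\|=\int|x|\,d\mu.$$

The basic example is $L_1(\mu,Y)$ with $|x|(\omega)=\|x(\omega)\|_Y$.

**Lemma 2.3.** *Let $\nu$ be a measure with no atom of finite measure and let $Y$ be a Banach space. Then $L_1(\nu,Y)$ is an $L_1$-normed module over $[0,1]$ with Lebesgue measure.*

**Proof.** Take a maximal family $(\Omega_\gamma)$ of sets of finite positive measure with pairwise null intersections. Each set of finite measure is covered, up to a null set, by countably many of them. Hence $L_1(\nu,Y)$ is the $\ell_1$-sum of the spaces $L_1(\Omega_\gamma,Y)$.

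Since $\nu$ is atomless on $\Omega_\gamma$, some measurable map $\tau_\gamma:\Omega_\gamma\to[0,1]$ carries it to a multiple of Lebesgue measure. For $x=(x_\gamma)$ put $\theta x=((\theta\circ\tau_\gamma)x_\gamma)$. Let $|x|$ be the density of the finite absolutely continuous measure

$$E\mapsto\sum_\gamma\int_{\tau_\gamma^{-1}(E)}\|x_\gamma\|_Y\,d\nu.$$

The required relations follow by integrating over Borel subsets of $[0,1]$. □

## 3. Construction of the body

A function in $L_\infty$ attains its norm on $L_1$ exactly when its modulus equals its essential supremum on a set of positive measure. We therefore first construct a function whose subgradients are all diffuse, and then regularize it.

### 3.1. A polynomial without stationary points

Consider the closed convex subset

$$\Delta=\Big\{q\in\ell_2:\ q_n\geqslant0\text{ for all }n,\ \sum_{n\geqslant1}q_n\leqslant1\Big\}$$

of $\overline B_{\ell_2}$, and the continuous polynomials

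$$R(q)=\sum_{n\geqslant1}\big(q_n^3+3q_n^2q_{n+1}+3q_nq_{n+1}^2\big),\qquad L(q)=\sum_{n\geqslant1}2^{-n}q_n,\qquad\varphi=\big(\tfrac12-R\big)(1-L).$$

Quartic polynomials violating Rolle's theorem in Hilbert space go back to Shkarin [19]. Here we need one whose second derivative is controlled by the supremum norm. The proof shifts weight between coordinates, in the spirit of Motzkin and Straus [17].

**Lemma 3.1.** *The polynomial $\varphi$ has the following properties.*

(i) *On $\Delta$, $|\varphi|\leqslant1/2$ and $\varphi$ is $30$-weakly convex with respect to $\|\cdot\|_\infty$.*

(ii) *For every $q\in\Delta$ there is $q'\in\Delta$ with $\langle\nabla\varphi(q),q'-q\rangle<0$.*

**Proof.** Fix $q\in\Delta$ and put $q_0=0$. We have $0\leqslant R(q)\leqslant1$ and $0\leqslant L(q)\leqslant1/2$. The partial derivatives of $R$ at $q$ are

$$R_n=3\big[(q_{n-1}+q_n)^2+(q_n+q_{n+1})^2-q_n^2\big],$$

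so that

$$R_{n+1}-R_n=3\big[q_{n+2}(q_{n+2}+2q_{n+1})-q_{n-1}(q_{n-1}+2q_n)\big].\tag{4}$$

(i) The bound on $\varphi$ is clear. Since $0\leqslant R_n\leqslant3(q_{n-1}+q_n+q_{n+1})$, we have $|R'(q)u|\leqslant9\|u\|_\infty$. Termwise differentiation gives

$$|R''(q)(u,u)|\leqslant\|u\|_\infty^2\sum_n(24q_n+18q_{n+1})\leqslant42\|u\|_\infty^2.$$

As $|L(u)|\leqslant\|u\|_\infty$, it follows that $|\varphi''(q)(u,u)|\leqslant60\|u\|_\infty^2$. This proves (i).

(ii) Suppose that no such $q'$ exists. Put

$$\pi_n=-\frac{\partial\varphi}{\partial q_n}(q)=(1-L(q))R_n+\big(\tfrac12-R(q)\big)2^{-n},\qquad\lambda=\sup_n\pi_n.$$

Since $\pi_n\to0$, we have $\lambda\geqslant0$. Taking for $q'$ the unit vectors $e_n$ yields

$$\lambda\leqslant\sum_n\pi_nq_n\leqslant\lambda\sum_nq_n\leqslant\lambda.$$

Thus $\pi_n=\lambda$ on the support of $q$. If $\lambda>0$, then moreover the support is finite and $\sum q_n=1$.

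*Case 1: $R(q)>1/2$.* Let $n$ be the first index in the support. By (4), $R_{n+1}\geqslant R_n$. Hence $\pi_{n+1}>\pi_n=\lambda$, which is impossible.

*Case 2: $R(q)<1/2$.* Then $\lambda\geqslant\pi_1>0$, so the support has a last index $n$. If $n=1$, then $q=e_1$ and $R(q)=1$, a contradiction. If $n\geqslant2$, then (4) gives $R_{n-1}\geqslant R_n$. Hence $\pi_{n-1}>\pi_n=\lambda$, again a contradiction.

*Case 3: $R(q)=1/2$.* Then $\pi_n=(1-L(q))R_n$, and $\lambda>0$ because $q\ne0$. Split the support into maximal runs of consecutive integers, say $N$ of them.

If a run starts at $n$, then $q_{n-1}=0$ and $R_{n+1}\leqslant R_n$, so (4) forces $q_{n+2}=0$. The run thus has at most two elements, and its mass $q_n+q_{n+1}$ satisfies

$$3(1-L(q))(q_n+q_{n+1})^2=\lambda.$$

All runs therefore have the same mass $1/N$, and each contributes $N^{-3}$ to $R(q)$. We obtain $N^{-2}=1/2$, which is impossible. □

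### 3.2. A function with diffuse subgradients

As $\mu$ is atomless, there are independent random variables $\xi_{i,n}$ $(i,n\geqslant1)$ on $\Omega$, each uniformly distributed on $[-\sqrt3,\sqrt3]$. Together with the constant $1$, they form an orthonormal basis of a separable subspace $H$ of $L_2$. Let $P$ be the orthogonal projection onto $H$. The maps

$$J_i:\ell_2\to L_2,\qquad J_iq=\sum_nq_n\xi_{i,n},$$

are isometries into $H$ whose ranges are orthogonal to each other and to $1$.

**Lemma 3.2.** *If $\mu(E)>0$, then $P\{u\in L_2:|u|\leqslant1_E\}$ is a neighborhood of $0$ in $H$.*

**Proof.** This set is convex and weakly compact, and its support function on $H$ is $I(v)=\int_E|v|\,d\mu$. With $\alpha=\mu(E)$, it suffices to show that $I(v)\geqslant\alpha^3\|v\|_2/9$ for all $v\in H$.

By density we may take $v=b+v_0$, where $b\in\mathbb R$ and $v_0$ is a finite combination of the $\xi_{i,n}$ with $\sigma=\|v_0\|_2>0$. Ball's theorem [5] states that every hyperplane section of a cube of side $1$ has volume at most $\sqrt2$. Hence the density of $v_0$ is at most $\sqrt2/(2\sqrt3\sigma)\leqslant1/(2\sigma)$. It follows that $\mu\{|v|\leqslant\alpha\sigma/2\}\leqslant\alpha/2$, and so $I(v)\geqslant\alpha^2\sigma/4$. Also $\alpha|b|\leqslant I(v)+\sigma$. Therefore

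$$\|v\|_2\leqslant|b|+\sigma\leqslant\frac{I(v)+2\sigma}{\alpha}\leqslant\frac{9I(v)}{\alpha^3}.\qquad\square$$

Put $U=\{w\in L_2:1\leqslant w\leqslant2\}$.

**Proposition 3.3.** *For every $\delta>0$ there are a nonempty convex weakly compact set $K\subseteq U$ and an $L_2$-continuous function $\Phi:K\to[-\delta,\delta]$ with the following properties.*

(i) *$\Phi$ is $\delta$-weakly convex with respect to $\|\cdot\|_1$.*

(ii) *If $F\in L_2$ and $w\in K$ satisfy*

$$\int F(w'-w)\,d\mu\leqslant\liminf_{t\downarrow0}\frac{\Phi(w+t(w'-w))-\Phi(w)}t\quad\text{for all }w'\in K,\tag{5}$$

*then $F$ is diffuse.*

**Proof.** Fix a countable dense subset of $H$. Enumerate as $v_i+r_i\overline B_H$ $(i\geqslant1)$ all balls contained in $P(U)$ that have center in this subset and positive rational radius. There are infinitely many, by Lemma 3.2. Define

$$K_i=\{w\in U:\ Pw\in v_i+r_iJ_i(\Delta)\},\qquad K=\Big\{\sum_i2^{-i}w_i:\ w_i\in K_i\Big\}.$$

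Each $K_i$ is nonempty, convex and weakly compact. The same holds for $K\subseteq U$, since the summation map is continuous on $\prod K_i$ for the weak topologies.

Let $\bar v=\sum2^{-i}v_i$, and define continuous affine maps $Q_i:L_2\to\ell_2$ by

$$Q_i(w)=2^ir_i^{-1}J_i^*(w-\bar v).$$

If $w=\sum2^{-j}w_j$ with $w_j\in K_j$ and $Pw_j=v_j+r_jJ_jq^j$, then orthogonality gives

$$Q_i(w)=q^i\in\Delta\quad\text{for every }i.\tag{6}$$

Since $|\xi_{i,n}|\leqslant\sqrt3$, we also have $\|Q_i(w)-Q_i(w')\|_\infty\leqslant M_i\|w-w'\|_1$ with $M_i=\sqrt3\,2^i/r_i$. Choose $\lambda_i>0$ such that $\sum\lambda_i(1+30M_i^2)\leqslant\delta$, and set

$$\Phi(w)=\sum_i\lambda_i\varphi(Q_i(w)).$$

By Lemma 3.1(i), the series converges uniformly on $K$, $|\Phi|\leqslant\delta$, and (i) holds.

To prove (ii), assume (5) and suppose that $E=\{F=c\}$ has positive measure. Let $V$ consist of the elements of $U$ that equal $2$ on $\{F>c\}$ and $1$ on $\{F<c\}$. Every element of $V$ maximizes $u\mapsto\int(F-c)u\,d\mu$ on $U$. Moreover, $V$ is a translate of $\frac12\{u:|u|\leqslant1_E\}$. By Lemma 3.2 there is an index $i$ with

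$$v_i+r_i\overline B_H\subseteq P(V).\tag{7}$$

Represent $w$ as in (6). By Lemma 3.1(ii), choose $q'\in\Delta$ with $\langle\nabla\varphi(q^i),q'-q^i\rangle<0$. By (7), there is $w_i'\in V$ with $Pw_i'=v_i+r_iJ_iq'$. Then $w_i'\in K_i$, and so

$$w'=w+2^{-i}(w_i'-w_i)\in K.$$

The vector $P(w_i'-w_i)$ lies in the range of $J_i$, which is orthogonal to $1\in H$. Thus $\int(w_i'-w_i)\,d\mu=0$, and

$$\int F(w'-w)\,d\mu=2^{-i}\int(F-c)(w_i'-w_i)\,d\mu\geqslant0.$$

On the other hand, (6) gives $Q_i(w')=q'$ and $Q_j(w')=Q_j(w)$ for $j\neq i$. The right side of (5) is therefore $\lambda_i\langle\nabla\varphi(q^i),q'-q^i\rangle<0$, a contradiction. □

### 3.3. Entropic regularization

We next pass from $\Phi$ to a Lipschitz function of an $L_1$ variable. The kernel is the Kullback–Leibler integrand

$$\psi(s,w)=s-w+w\log(w/s)\qquad(s\geqslant2,\ 1\leqslant w\leqslant2).$$

It is strongly convex in $w$, uniformly in $s$. Moreover, its partial derivatives $\psi_s=1-w/s$ and $\psi_w=\log(w/s)$ determine each other.

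Let $0<\delta\leqslant1/16$, and take $K$ and $\Phi$ from Proposition 3.3. For $s\in S:=\{s\in L_1:s\geqslant2\}$ and $w\in K$, put

$$G(s,w)=\int\psi(s,w)\,d\mu+\Phi(w),\qquad h(s)=\inf_{w\in K}G(s,w).$$

**Proposition 3.4.** *The function $h$ has the following properties.*

(i) *It is nondecreasing and $1$-Lipschitz on $S$, and $\|s\|_1-3-2\log\|s\|_1\leqslant h(s)\leqslant\|s\|_1$.*

(ii) *It is $2\delta$-weakly convex with respect to $\|\cdot\|_1$.*

(iii) *For each $s\in S$, the infimum is attained at some $w\in K$, and $w/s$ is diffuse.*

**Proof.** (i) Use $0\leqslant\psi_s\leqslant1$, the bounds $s-2-2\log s\leqslant\psi(s,w)\leqslant s-1$ and $|\Phi|\leqslant1$, and Jensen's inequality.

(ii) The second derivative of $\psi$ in a direction $(\sigma,\tau)$ is

$$\frac1w\Big(\tau-\frac ws\sigma\Big)^2\geqslant\frac12\big(|\tau|-|\sigma|\big)_+^2,\tag{8}$$

because $w\leqslant2\leqslant s$. Let $(s_t,w_t)$, $0\leqslant t\leqslant1$, be the segment joining two points of $S\times K$, and put

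$$D=\big\|\big(|w_1-w_0|-|s_1-s_0|\big)_+\big\|_2.$$

Then $\|w_1-w_0\|_1\leqslant D+\|s_1-s_0\|_1$. By (8) and Proposition 3.3(i),

$$\begin{aligned}G(s_t,w_t)-(1-t)G(s_0,w_0)-tG(s_1,w_1)&\leqslant t(1-t)\big(\delta\|w_1-w_0\|_1^2-\tfrac14D^2\big)\\&\leqslant t(1-t)\big(2\delta\|s_1-s_0\|_1^2-\tfrac18D^2\big).\end{aligned}\tag{9}$$

Drop the last term, use $h(s_t)\leqslant G(s_t,w_t)$, and take infima over $w_0$ and $w_1$. This proves (ii).

(iii) When $s_0=s_1=s$, we have $D=\|w_1-w_0\|_2$. Thus (9) with $t=1/2$ shows that every minimizing sequence for $G(s,\cdot)$ is Cauchy in $L_2$. Since $|\psi_w|\leqslant\log s\in L_2$, the function $G(s,\cdot)$ is $L_2$-continuous on the closed set $K$. Hence a minimizer $w$ exists.

For $w'\in K$, divide the inequality $G(s,w+t(w'-w))-G(s,w)\geqslant0$ by $t$ and let $t\downarrow0$. Dominated convergence gives (5) with $F=\log(s/w)\in L_2$. So $F$ is diffuse, and therefore so is $w/s$. □

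### 3.4. The main theorem

**Theorem 3.5.** *Let $X\neq\{0\}$ be an $L_1$-normed module over an atomless probability space $(\Omega,\mu)$, and let $0<\epsilon\leqslant1/10$. There is an even, $1$-Lipschitz, $(\epsilon/2)$-weakly convex function $p:X\to\mathbb R$ such that $A=\{p\leqslant1\}$ has the following properties.*

(i) *$\overline B_X\subseteq A\subseteq(1+\epsilon)\overline B_X$, $\operatorname{bd}A=\{p=1\}$, and $tA\subseteq\operatorname{int}A$ for $0\leqslant t<1$.*

(ii) *For $a\in\operatorname{bd}A$, we have $0\notin\partial_cp(a)$ and $N_c(a,A)=\mathbb R_+\partial_cp(a)$.*

(iii) *$A$ satisfies (1) and is normally compact at each of its points.*

(iv) *For every $a\in A$, no nonzero element of $N_c(a,A)$ attains its norm.*

(v) *If $X=L_1(\mu,Y)$ with its usual module structure, and the norm of $Y$ is Gateaux differentiable off the origin, then $p$ is strictly differentiable everywhere.*

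**Proof.** Define $\rho(r)=2+r^2/8$ for $0\leqslant r\leqslant4$ and $\rho(r)=r$ for $r\geqslant4$. This function is convex and of class $C^1$, with

$$0\leqslant\rho'\leqslant1,\qquad\rho'(0)=0,\qquad\max\{2,r\}\leqslant\rho(r)\leqslant r+2.$$

Choose $T\geqslant1$ such that $5+2\log(2T+2)<\epsilon T$. Let $h$ be the function of Section 3.3 with $\delta=\epsilon/(4T)$, and put

$$p(x)=\frac{h\big(\rho(T|x|)\big)-2}{T}.$$

The map $x\mapsto\rho(T|x|)$ from $X$ to $S$ is even, $T$-Lipschitz, and convex for the order of $L_1$. By Proposition 3.4(i) and (ii), $p$ is even, $1$-Lipschitz and weakly convex with constant $2\delta T=\epsilon/2$. Furthermore,

$$\|x\|-\frac{5+2\log(T\|x\|+2)}T\leqslant p(x)\leqslant\|x\|.\tag{10}$$

*Proof of* (i) *and* (ii). The left side of (10) is nondecreasing in $\|x\|$ and exceeds $1$ when $\|x\|=1+\epsilon$. This gives the two inclusions between $A$ and the balls. In particular, $\frac\epsilon2\|a\|^2\leqslant\frac1{10}$ for $a\in A$. Since $p(0)\leqslant0$, inequality (2) yields

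$$p(ta)\leqslant t+(1-t)/10<1\qquad(a\in A,\ 0\leqslant t<1).$$

Now let $p(a)=1$ and $x^*\in\partial_cp(a)$. Inequality (3) with $u=-a$ gives the first estimate below, and the second follows from it and the Lipschitz bound:

$$\langle x^*,a\rangle\geqslant\frac9{10},\qquad\frac34<\frac9{11}\leqslant\|x^*\|\leqslant1.\tag{11}$$

Inequality (3) with $u=ta$ then gives $p(a+ta)>1$ for $0<t\leqslant1$, so $a\in\operatorname{bd}A$. The reverse inclusion holds by continuity, and (i) is proved. Assertion (ii) follows from (11), Lemma 2.1 and (F2).

*Proof of* (iii). The normal cone is $\{0\}$ at interior points. For $a\in\operatorname{bd}A$, $x^*\in\partial_cp(a)$ and $b\in A$, inequalities (3) and (11) give

$$\langle x^*,b-a\rangle\leqslant\tfrac\epsilon2\|b-a\|^2\leqslant\epsilon\|x^*\|\|b-a\|^2.$$

By (ii), this proves (1). By (ii) and (11), every $y^*\in N_c(b,A)$ satisfies $\langle y^*,b\rangle\geqslant\frac9{10}\|y^*\|$. Hence

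$$\langle y^*,a\rangle\geqslant\big(\tfrac9{10}-\|b-a\|\big)\|y^*\|\quad\text{for all }a\in A,$$

which implies normal compactness.

*Proof of* (iv). Fix any $x\in X$ and $x^*\in\partial_cp(x)$. Put $s=\rho(T|x|)$, let $w$ be as in Proposition 3.4(iii), and set

$$m=(1-w/s)\,\rho'(T|x|),$$

so that $0\leqslant m\leqslant1$. Apply (3) to $tu$, and use $w$ as a competitor in the infimum defining $p(x+tu)$. This gives, for every $u\in X$,

$$\langle x^*,u\rangle\leqslant\liminf_{t\downarrow0}\int\frac{\psi\big(\rho(T|x+tu|),w\big)-\psi\big(\rho(T|x|),w\big)}{Tt}\,d\mu.\tag{12}$$

At almost every point of $\Omega$, the function $r\mapsto T^{-1}\psi(\rho(Tr),w)$ is nondecreasing and $1$-Lipschitz, with derivative $m$ at $r=|x|$. Since $|x+tu|\leqslant|x|+t|u|$, dominated convergence in (12) yields

$$\langle x^*,u\rangle\leqslant\int m|u|\,d\mu\quad\text{for all }u\in X.\tag{13}$$

For $u=-1_Ex$ and $0<t<1$, we have $|x+tu|=(1-t1_E)|x|$. So (12) also yields

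$$\langle x^*,1_Ex\rangle\geqslant\int_Em|x|\,d\mu\quad\text{for every measurable }E.\tag{14}$$

Take $E=\{m>c\}$ with $0\leqslant c<\|m\|_\infty$. Since $\rho'(0)=0$, we have $|x|>0$ on $E$. Thus $1_Ex\ne0$, and (14) implies $\|x^*\|\geqslant c$. Together with (13), this shows that

$$\|x^*\|=\|m\|_\infty.$$

Now suppose that $x\in\operatorname{bd}A$, so that $\|m\|_\infty>3/4$ by (11). On $\{T|x|\leqslant4\}$ we have $s\leqslant4$ and $w\geqslant1$, whence $m\leqslant3/4$. On $\{T|x|>4\}$, the function $m$ coincides with the diffuse function $1-w/s$. Consequently $m<\|m\|_\infty$ almost everywhere. By (13),

$$\langle x^*,u\rangle<\|x^*\|\|u\|\quad\text{for every }u\neq0.$$

In view of (ii), this proves (iv).

*Proof of* (v). The Lipschitz function $y\mapsto\rho(T\|y\|_Y)$ is Gateaux differentiable on all of $Y$, including the origin. By dominated convergence, the right side of (12) is then a limit that depends linearly on $u$. Applying (12) to $\pm u$ shows that $x^*$ equals this linear functional. Thus $\partial_cp(x)$ is a singleton for every $x$, and (F1) applies. □

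**Remark 3.6.** By Lemma 2.3, assertions (i)–(iv) apply to every nonzero $L_1(\nu,Y)$ for which $\nu$ has no atom of finite measure. If, in addition, $\nu$ is $\sigma$-finite, a change of density makes this space isometric to $L_1(\mu,Y)$ for an atomless probability $\mu$. If the norm of $Y$ is also Gateaux differentiable off the origin, $p$ can then be taken strictly differentiable. This covers both real and complex $L_1[0,1]$.

**Remark 3.7.** There is little room to improve the regularity of $p$.

- Suppose a continuous function satisfies (2) with $o(\|x-y\|^2)$ in place of $\kappa\|x-y\|^2$. Its lower second symmetric derivative is then nonnegative along every line, so it is convex.
- On $L_1[0,1]$, $p$ cannot be everywhere Fréchet differentiable. Otherwise this space would carry a Fréchet differentiable bump function and would be an Asplund space [12], which it is not.

## 4. Sharpness results

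### 4.1. Projection type

**Corollary 4.1.** *Let $X$ and $A$ be as in Theorem 3.5.*

(i) *The system* (EP) *has no solution.*

(ii) *For every $z\in X$, the function $\|\cdot-z\|$ has neither a local minimum nor a local maximum on $(\operatorname{bd}A)\setminus\{z\}$.*

(iii) *The sets $A$, $\operatorname{bd}A$ and $X\setminus\operatorname{int}A$ are antiproximinal, and no point of $X$ has a farthest point in $A$.*

**Proof.** Assertion (i) is immediate from Theorem 3.5(iv).

Suppose that $a\neq z$ is a local extremum as in (ii), and apply (F4) to $f=\pm\|\cdot-z\|$. Neither $\partial_cf(a)$ nor $\partial_cp(a)$ contains $0$, so both multipliers are nonzero. Every element of $\partial_cf(a)$ attains its norm. Hence some element of $\partial_cp(a)$ does too, contrary to Theorem 3.5(ii) and (iv).

Finally, any nearest or farthest point violating (iii) would lie in $(\operatorname{bd}A)\setminus\{z\}$ and contradict (ii). □

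Thus the dual error in (AP) cannot be dropped for any choice of $z$ and $a$. Taking $F(x)=x-z$ gives the same conclusion for the necessary condition in [15, Theorem 3.2]. For scalar $L_1$ spaces, the hypothesis on atoms is exactly what is needed.

**Theorem 4.2.** *Let $\nu$ be an arbitrary measure with $L_1(\nu)\neq\{0\}$. The following statements are equivalent.*

(i) *$\nu$ has no atom of finite measure.*

(ii) *Some nonempty bounded closed subset of $L_1(\nu)$ has no nonzero norm-attaining Clarke normal.*

(iii) *For some nonempty bounded closed subset of $L_1(\nu)$, the system* (EP) *has no solution.*

(iv) *$L_1(\nu)$ contains a bounded closed antiproximinal set.*

**Proof.** Lemma 2.3 and Theorem 3.5 give (i) $\Rightarrow$ (ii). The implication (ii) $\Rightarrow$ (iii) is clear, and (iii) $\Rightarrow$ (iv) follows from (F3).

For (iv) $\Rightarrow$ (i), suppose that $\nu$ has an atom of finite measure, and let $e$ be its normalized indicator. Then $L_1(\nu)=\mathbb Re\oplus_1Z$ for a closed subspace $Z$. Let $e^*$ be the first coordinate functional, and let $C$ be nonempty, bounded and closed. Ekeland's principle [11] gives $a\in C$ such that

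$$\langle e^*,b-a\rangle\leqslant\tfrac12\|b-a\|\quad\text{for all }b\in C.$$

Write $b-a=te+y$ with $y\in Z$. Then $2t\leqslant|t|+\|y\|$, so $t\leqslant\|y\|$. Therefore

$$\|a+e-b\|=|1-t|+\|y\|\geqslant1.$$

Hence $a+e\notin C$, and $a$ is a nearest point to $a+e$ in $C$. □

**Remark 4.3.** For convex sets, the implication (iv) $\Rightarrow$ (i) is the result of Cobzaş mentioned in the introduction. The substance of Theorem 4.2 lies in (i) $\Rightarrow$ (ii).

### 4.2. Separation type

The Dieudonné type theorem [15, Theorem 4.9] concerns disjoint nonempty closed sets $A$ and $C$ in a finite-dimensional space whose horizon cones meet only at $0$. It provides $a\in A$, $b\in C$ and a unit functional $x^*$ with

$$x^*\in N_c(a,A)\cap\big(-N_c(b,C)\big),\qquad\langle x^*,b-a\rangle=\|b-a\|.\tag{15}$$

The condition on horizon cones is automatic when $A$ is bounded.

**Corollary 4.4.** *Let $X$ and $A$ be as in Theorem 3.5, and let $C$ be any nonempty closed set disjoint from $A$.*

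(i) *No $a\in A$, $b\in C$ and unit functional $x^*$ satisfy (15).*

(ii) *If $C$ is a closed ball of positive radius, then*

$$N_c(a,A)\cap\big(-N_c(b,C)\big)=\{0\}\quad\text{for all }a\in A,\ b\in C.$$

**Proof.** The second relation in (15) says that $x^*$ attains its norm at $b-a\neq0$. Every normal to a ball of positive radius attains its norm as well. Both assertions therefore follow from Theorem 3.5(iv). □

By (i), a single body in $L_1[0,1]$ violates the conclusion of [15, Theorem 4.9] against every nonempty closed set disjoint from it, compact sets included. By (ii), the dual error in the separation theorem [15, Theorem 3.6] is necessary for two bounded normally compact bodies at positive distance, one of them a ball, wherever the normals are taken.

**Remark 4.5.** The cone $\bigcup_{a\in A}N_c(a,A)$ is dense in $X^*$ by [15, Theorem 3.10(ii)], yet it meets the cone of norm-attaining functionals only at $0$. Azagra and Jiménez-Sevilla [1] constructed smooth starlike bodies close to the unit ball of $\ell_2$ whose cones of normals have empty interior. Theorem 3.5 is a result of the same kind in which the set to be avoided is prescribed, namely all nonzero norm-attaining functionals. By [2] and (F3), this is impossible in any space with the Radon–Nikodým property.
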